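# Control Synthesis for All Upper Semicontinuous Memoryless Objectives in Stochastic Games using Nonlinear Discounting

Claude

*Autonomous unpublished manuscript*

**Abstract.** Model-free reinforcement learning (RL) for temporal logic assigns a reward and a discount factor to each label and passes to a limit. We determine how far this method extends when the affine update may be replaced by a nondecreasing function of the next value. Consider any bounded Borel objective whose value is upper semicontinuous in the nonzero transition probabilities. We prove that one sequence of such updates, depending only on the objective, yields the optimal values in every finite turn-based stochastic game (silent steps allowed) *if and only if* the controller has a memoryless optimal policy in every such game. In that case an optimistic form of Q-learning, given independent samples of every state-action pair, almost surely returns only optimal policies from some stage on. The general proof is nonconstructive and gives no rate. For Markov decision processes we give concrete updates for Rabin conditions with any number of pairs. We also show that an upper semicontinuous utility of long-run label frequencies can be handled exactly when it is quasiconvex.

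## I. Introduction

Many control tasks constrain the whole infinite behavior of a system. To learn such a task without a model, one needs a local update whose solution reflects the task.

For linear temporal logic (LTL), following a reduction of Hahn et al. [2], Bozkurt, Wang, Zavlanos and Pajic [1] gave such an update. They replace the next value $z$ by $1-\gamma_B+\gamma_Bz$ in accepting states and by $\gamma z$ elsewhere. The values converge to the Büchi satisfaction probabilities when both factors tend to one and $(1-\gamma)/(1-\gamma_B)\to0$. Limits of several discount factors also give parity and priority mean-payoff objectives [3], [4], and they underlie learning methods for stochastic games [5], [6]. Other work obtains asymptotic guarantees through average rewards [7] or, for reachability without nonterminal end components, through undiscounted Q-learning [8].

Each of these schemes is designed for one family of objectives, and simple objectives escape them. Rabin conditions with several pairs cannot be reduced to scalar rewards without extra memory [9]. The probability that a long-run frequency meets a threshold can be maximized when the model is known [10], [11], but it is not a limit of label-dependent discounted rewards (Sec. IV). Both objectives have memoryless optimal policies, so a table of action values could represent their solutions. This raises the question of whether a suitable update always exists.

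Axiomatic treatments of reward [12], and Kozachinskiy's analysis of continuous payoffs [13], explain why a finite prefix should act affinely on the remaining value. For an objective that ignores finite prefixes, that action is the identity and carries no information. Nonlinear Bellman equations were proposed as a design space in [14].

The closest result is for *deterministic* games. Building on the saturation method of [15], Ohlmann [16] characterizes the objectives with a neutral letter that are memoryless on arbitrary graphs, using ordered universal graphs. For stochastic games, Gimbert and Kelmendi [17] give a broad sufficient condition for memoryless optimality. We know of no earlier result that derives a sample-based update from memoryless optimality.

In this paper we prove that, for upper semicontinuous objectives, *memoryless optimality in stochastic games is the only requirement*. The objective need not be ω-regular, prefix-independent or continuous on paths. The main difficulty beyond the deterministic case is that an ordering of states is not enough. A learner averages samples, so we need a numerical scale on which expectations make the right comparisons. Our guarantees are asymptotic. Sample bounds independent of the transition probabilities are already impossible for LTL [18].

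Sec. II formulates the problem. Sec. III proves the characterization and gives the learning algorithm. Sec. IV treats two families of objectives, and Sec. V concludes.

## II. Preliminaries and Problem Statement

Fix a finite alphabet $C$. For a finite set $X$, let $\Delta(X)$ be the set of probability distributions, or *lotteries*, on $X$. We write $\nu(b)$ for the expectation of $b:X\to\mathbb R$ under $\nu$.

### A. Markov Decision Processes and Stochastic Games

**Definition 1.** A *game* has a finite set $S$ of states, each owned by the controller or by the adversary. Each state has a finite nonempty set of actions. Action $a$ in state $s$ produces an outcome $(c,s')\in(C\cup\{\epsilon\})\times S$ with probability $P(c,s'\mid s,a)$. Transitions labeled $\epsilon$ are *silent*, and they must not form a cycle.

We write $\mathbb E_{s,a}$ for expectation over $(c,s')$. A Markov decision process (MDP) is a game without adversary states. Fixing a deterministic memoryless policy $\pi$ of the controller in a game $G$ gives a *controller-free* game $G_\pi$.

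A game has *size at most $k$* if it has at most $k$ states, at most $k$ actions per state, and no nonzero probability below $1/k$. Its *support* is the pattern of its nonzero probabilities.

### B. Objectives

An *objective* is a Borel function $u:C^\omega\to[0,1]$, applied to the nonsilent labels of a play. The value of a state is

$$\mathrm{val}(s)=\sup_{\text{controller}}\ \inf_{\text{adversary}}\ \mathbb E_s[u],$$

where both players may randomize and use the full history. For a finite word $w$, define $\mathrm{val}(w,s)$ in the same way with $w$ prepended to the labels.

**Definition 2.** An objective is *memoryless* if in every game some deterministic memoryless policy guarantees $\mathrm{val}(s)$ from every state $s$. It is *upper semicontinuous* (u.s.c.) if, for every fixed support, each $\mathrm{val}(s)$ is an upper semicontinuous function of $P$.

The adversary may need memory, and values may jump when a transition appears or disappears.

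### C. Problem Statement

**Definition 3.** A *rule* is a map $W:C\times[0,1]\to[0,1]$ that is nondecreasing and right-continuous in its second argument. We put $W(\epsilon,z)=z$. The Bellman operator of $W$ is

$$(\mathcal TV)(s)=\max_a\ \mathbb E_{s,a}\,W(c,V(s'))$$

at controller states, with $\min$ in place of $\max$ at adversary states.

The iterates $\mathcal T^j\mathbf 1$ decrease to the greatest fixed point $V_W$. This function dominates every $V:S\to[0,1]$ with $V\le\mathcal TV$. A policy is *greedy* if it attains the maxima for $V_W$. The scheme of [1] uses affine rules.

**Problem 1.** For which objectives is there a sequence of rules $W_k$, independent of the environment, such that $V_{W_k}\to\mathrm{val}$ in every game? For these objectives, learn an optimal policy without estimating $P$.

## III. RL-Based Synthesis from Memoryless Objectives

**Theorem 1.** *For an objective $u$, the following are equivalent.*

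*(a) $u$ is memoryless and u.s.c.*

*(b) There are rules $W_1,W_2,\dots$ such that $V_{W_k}\to\mathrm{val}$ in every game, and $V_{W_k}\ge\mathrm{val}-3/k$ in every game of size at most $k$.*

*The convergence in (b) alone implies that $u$ is memoryless and that, in each game, all greedy policies are optimal for all large $k$.*

We first isolate the part of the objective that is ordinary discounting. We then assemble rules from local tests for the remaining long-run part. Finally, we derive these tests from (a).

### A. Separating Discounted and Long-Run Behavior

The first lemma follows the idea of [12], [13].

**Lemma 1.** *If $u$ is memoryless, there are affine maps $\phi_c(z)=R(c)+\Gamma(c)z$ of $[0,1]$ into itself, with $\Gamma(c)\in[0,1]$, such that in every controller-free game*

$$\mathrm{val}(w,s)=\phi_w(\mathrm{val}(s)),\qquad \phi_{c_1\cdots c_n}=\phi_{c_1}\circ\dots\circ\phi_{c_n}.\tag{1}$$

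*Proof.* Fix $c$, and collect the pairs $(\mathrm{val}(s),\mathrm{val}(c,s))$ over all controller-free games. This set is convex, since a silent random step can choose between two games.

Suppose $\mathrm{val}(s)>\mathrm{val}(s')$. Add a controller state that chooses silently between $s$ and $s'$, and precede it by a state that emits $c$. A memoryless policy that is optimal from both new states must choose $s$. Hence $\mathrm{val}(c,s)\ge\mathrm{val}(c,s')$.

A convex set with this monotonicity has empty interior, so it lies on a line. If all values coincide, take $\phi_c$ to be the identity. Otherwise the line is the graph of a nondecreasing affine map. This map sends the interval of all values into itself, because $\mathrm{val}(c,s)$ is itself a value. It therefore has slope at most one and a fixed point in $[0,1]$, so it preserves $[0,1]$. Induction on $w$ gives (1). ∎

Let $\phi_\epsilon$ be the identity. Call a label *patient* if its slope $\Gamma$ is one, in which case its map is the identity. Let $C_0$ be the set of patient letters. For a prefix-independent objective we take $C_0=C$.

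A *component* is a strongly connected controller-free game with only patient labels. The components *of* a controller-free game are its maximal subgames of this kind. Here a subgame keeps some states and some of their actions, and contains all outcomes of those actions. The components of a game are disjoint. Their actions are *internal*, and all other actions are *external*.

Call $z:S\to[0,1]$ *subharmonic* if $z(s)\le\mathbb E_{s,a}\phi_c(z(s'))$ for all $s,a$. By (1), the value of a controller-free game is subharmonic. A subharmonic function is constant on each component, since its maximum there propagates along internal transitions.

In particular, a component $D$, played on its own, has a single value $\theta(D)$. In any controller-free game containing it, $\mathrm{val}\le\theta(D)$ on $D$.

**Lemma 2.** *Assume (1). There are constants $T_k\ge1$ such that the following hold in every controller-free game of size at most $k$.*

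*(i) Some $t:S\to[0,T_k]$ is constant on components and satisfies $t(s)\ge1+\mathbb E_{s,a}[\Gamma(c)t(s')]$ for every external action.*

*(ii) If $z$ is subharmonic and $z\le\theta(D)$ on every component $D$, then $z\le\mathrm{val}$.*

*Proof.* (i) Merge each component into one node and keep only external actions. View a label $c$ as stopping the play with probability $1-\Gamma(c)$.

Every nonempty set of nodes contains a node all of whose actions can stop or leave the set. Otherwise, choose at each node an action that does neither. A bottom strongly connected class of these choices would contradict the maximality of the components.

Removing such nodes one at a time assigns ranks $j\in\{1,\dots,k\}$. Give rank zero to stopping. Every external action lowers the rank with probability at least $2q$, where $q\in(0,1)$ depends only on $k$ and $\Gamma$. Put $t=q^{-k}(1-q^j)$ at rank $j$, and $T_k=q^{-k}$. Then

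$$\mathbb E_{s,a}[\Gamma(c)t(s')]\le q^{-k}(1-2q^j)\le t(s)-1.$$

(ii) Fix an adversary strategy. Let $w_n$ be the word emitted in the first $n$ steps, and let $\gamma_n$ be the slope of $\phi_{w_n}$. The process $X_n=\phi_{w_n}(z(s_n))$ is a bounded submartingale. The conditional expectation $Y_n$ of $u$ given the history tends to $u$ almost surely.

By (i), the sum of $\gamma_n$ over external steps has expectation at most $T_k$. Since $\gamma_n$ is nonincreasing, it tends to zero on almost every play with infinitely many external steps. On those plays we use

$$Y_n\ge\phi_{w_n}(\mathrm{val}(s_n))\ge X_n-\gamma_n.$$

On almost every other play, the conditional probability $q_n$ of a further external step tends to zero, by Lévy's zero-one law. Such a play eventually stays in a component $D$. Modifying the continuation strategy to remain in $D$ changes its payoff by at most $q_n$. Thus

$$Y_n\ge\phi_{w_n}(\theta(D))-q_n\ge X_n-q_n.$$

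In both cases $u\ge\limsup X_n$. Taking expectations gives $\mathbb E[u]\ge z(s_0)$. ∎

### B. Design of the Rules

**Definition 4.** A *block* is a map $B:C_0\times\mathbb R\to[0,1]\cup\{-\infty\}$ together with a *level* $\theta(B)\in[0,1]$. The map is nondecreasing and right-continuous in its second argument, and equals $-\infty$ when that argument is negative. We put $B(\epsilon,z)=z$.

A *$\tau$-certificate* for $B$ on a component is a real function $h$ on its states such that

$$h(s)\le\mathbb E_{s,a}B(c,h(s'))+\tau\quad\text{for all its actions.}$$

The *trivial block* has level zero and equals zero on nonnegative arguments.

A certificate is meant to show that the component is worth about $\theta(B)$ or more. Let $\mathcal D$ be a class of components. Nonempty finite sets of blocks $\mathcal B_k$, with tolerances $\tau_k\in(0,1]$, are *adequate for $\mathcal D$* if:

- **(B1)** Every $D\in\mathcal D$ of size at most $k$ has a $0$-certificate with values in $[0,1]$ for some $B\in\mathcal B_k$ with $\theta(B)\ge\theta(D)-1/k$.
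- **(B2)** For every fixed $D\in\mathcal D$, all $B\in\mathcal B_k$ that have a $\tau_k$-certificate on $D$ satisfy $\theta(B)\le\theta(D)+o(1)$ as $k\to\infty$.

Given such sets, we charge a small cost per letter and place tiny copies of the blocks along the value axis. For each $k$, put

$$m=|\mathcal B_k|,\quad \kappa=\frac1{kT_k},\quad \delta=\frac{\kappa}{4m},\quad \eta=\frac\delta k,\quad \xi_k=\tau_k\eta.$$

List $\mathcal B_k$ with period $m$ as $(B_i)_{i\in\mathbb Z}$. Call $i$ *active* if $i\delta+\eta\le\theta(B_i)$. For $c\notin C_0$ let $W_k(c,z)=\phi_c(z)$, and for $c\in C_0$ let

$$W_k(c,z)=\max\Big\{0,\ z-\delta,\ \max_{i\text{ active}}\Big[i\delta+\eta B_i\Big(c,\frac{z-i\delta}{\eta}\Big)\Big]\Big\}.\tag{2}$$

Only finitely many indices matter on $[0,1]$, so $W_k$ is a rule. It satisfies

$$\phi_c(z)-\delta\le W_k(c,z)\le\phi_c(z)+\eta.\tag{3}$$

The formulas also make sense for negative $z$, where monotonicity and the lower bound in (3) remain valid.

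**Lemma 3.** *Let $u$ be memoryless and let the blocks be adequate for $\mathcal D$. Let $G$ be a game in which the components of every $G_\pi$ belong to $\mathcal D$.*

*(i) If $G$ has size at most $k$, then $V_{W_k}\ge\mathrm{val}-3/k$.*

*(ii) Suppose that, for all large $k$, functions $V_k:S\to[0,1]$ and memoryless policies $\pi_k$ satisfy $V_k\ge V_{W_k}$ and*

$$V_k(s)\le\mathbb E_{s,a}W_k(c,V_k(s'))+\xi_k\quad\text{for all actions of }G_{\pi_k}.\tag{4}$$

*Then $V_k\to\mathrm{val}$, and $\pi_k$ is optimal for all large $k$.*

*Proof.* (i) Work in $G_\pi$ for an optimal memoryless $\pi$. With $t$ from Lemma 2, put $y=\mathrm{val}-1/k-\kappa t$. This function is constant on components, and every external action satisfies

$$\mathbb E_{s,a}\phi_c(y(s'))\ge y(s)+\kappa.\tag{5}$$

On a component $D$, take $B$ and $h$ from (B1). Let $i$ be the largest index with $B_i=B$ and $i\delta+\eta\le y$. It is active, since $y\le\theta(D)-1/k\le\theta(B)$. Set $V=i\delta+\eta h$ on $D$. Outside the components set $V=y$. Then $y-\kappa/2\le V\le y$.

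The inequality $V(s)\le\mathbb E_{s,a}W_k(c,V(s'))$ holds for internal actions by the certificate. It holds for external actions by (3) and (5), since $\kappa/2+\delta\le\kappa$. By monotonicity it also holds for $\max\{V,0\}$. Therefore $V_{W_k}\ge V\ge\mathrm{val}-3/k$.

(ii) Take any subsequence along which $\pi_k=\pi$ is fixed and $V_k\to z$. By (i), $z\ge\mathrm{val}$. By (3) and (4), $z$ is subharmonic in $G_\pi$. We show that $z\le\theta(D)$ on each component $D$ of $G_\pi$. We may assume $z>0$ on $D$. The constants implicit below depend only on $D$.

Choose internal actions uniformly at random, and average (4) under the stationary distribution of the resulting chain. The quantity

$$V_k(s')+\eta-W_k(c,V_k(s'))$$

is nonnegative and has mean at most $2\eta$. It is therefore $O(\eta)$ on every internal transition.

Since $\eta/\delta\to0$ and $z>0$, for large $k$ neither $0$ nor $V_k(s')-\delta$ attains the maximum in (2). Each nonsilent internal transition thus uses an active index $i$, and $V_k(s')=i\delta+O(\eta)$.

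We also have $V_k(s)\le\mathbb E_{s,a}V_k(s')+2\eta$ for internal actions. Following paths from a state where $V_k$ is largest shows that $V_k$ varies by $O(\eta)$ on $D$. Hence, for large $k$, all these transitions use the *same* index $i$.

It follows that $(V_k-i\delta)/\eta$ is a $\tau_k$-certificate for $B_i$. Since $i$ is active, $V_k\le\theta(B_i)+O(\eta)$ on $D$. Now (B2) gives $z\le\theta(D)$.

By Lemma 2(ii), $\pi$ guarantees at least $z$. Thus $z=\mathrm{val}$ and $\pi$ is optimal. There are finitely many memoryless policies, so both conclusions follow. ∎

### C. From Memoryless Policies to Blocks

Memoryless optimality will give an ordering of lotteries. That ordering need not satisfy the usual expected-utility axioms [19], because mixing can erase a strict preference and continuity can fail when the support changes. The next lemma provides what we need under weaker assumptions.

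**Lemma 4.** *Let $\preceq$ be a total preorder on $\Delta(X)$ such that:*

- ***(O1)*** *$\rho\preceq\nu$ implies $\alpha\rho+(1-\alpha)\mu\preceq\alpha\nu+(1-\alpha)\mu$ for all $\mu$ and $\alpha\in[0,1]$;*
- ***(O2)*** *if $\rho\preceq\nu_j$, $\nu_j\to\nu$, and all $\nu_j$ have the support of $\nu$, then $\rho\preceq\nu$.*

*Then no nonempty finite family of strict preferences $\nu_i\prec\rho_i$ satisfies*

$$\sum_i\alpha_i\rho_i=\sum_i\alpha_i\nu_i\quad\text{with all }\alpha_i>0.\tag{6}$$

*Proof.* Take a counterexample with $\sum_i\alpha_i=1$ for which the support $Y$ of the common mixture $\bar\mu$ is smallest. We will find disjoint proper subsets of $Y$ such that each pair $\rho_i,\nu_i$ is supported in one of them. Restricting (6) to one subset then gives a smaller counterexample.

Let $Z$ be the space of vectors in $\mathbb R^Y$ with sum zero, and let

$$K=\{t(\nu-\rho):t\ge0,\ \rho,\nu\in\Delta(Y),\ \rho\preceq\nu\}.$$

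If $\mu,\mu'$ have support $Y$ and $\mu'-\mu=t(\nu-\rho)\in K$, then $\mu\preceq\mu'$. To see this, divide the segment from $\mu$ to $\mu'$ into $N$ equal steps. For large $N$, each step replaces a portion $(t/N)\rho$ of the current lottery by $(t/N)\nu$, so (O1) applies. Two small successive moves from $\bar\mu$ now show that $K$ is closed under addition. Thus $K$ is a convex cone.

*Case 1: $K\ne Z$.* Then $K$ lies in a half-space of $Z$. So there is a nonconstant $\ell:Y\to\mathbb R$ such that $\rho\preceq\nu$ implies $\rho(\ell)\le\nu(\ell)$. By (6), $\rho_i(\ell)=\nu_i(\ell)$ for every $i$.

Suppose $\ell$ were nonconstant on the support of $\nu_i$. Then $\nu_i$ would be a limit of lotteries with the same support and a larger mean of $\ell$. All of them are preferred to $\rho_i$, so (O2) would give $\rho_i\preceq\nu_i$, a contradiction. Hence $\ell$ is constant on that support, and

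$$\sum_i\alpha_i\rho_i(\ell^2)=\sum_i\alpha_i\nu_i(\ell^2)=\sum_i\alpha_i\rho_i(\ell)^2.$$

So $\ell$ has zero variance under each $\rho_i$ as well. Each pair is therefore supported in one level set of $\ell$.

*Case 2: $K=Z$.* All lotteries with support $Y$ are equivalent to $\bar\mu$. Identify points with point masses, and let

$$Y_+=\{y\in Y:y\succ\bar\mu\},\qquad Y_-=\{y\in Y:y\prec\bar\mu\}.$$

Both are proper subsets, since (O1) places $\bar\mu$ between the least and greatest points of $Y$.

If $\rho$ gives positive mass to some $y\preceq\bar\mu$, replacing that mass by $\bar\mu$ shows that $\rho\preceq\bar\mu$. Thus a lottery strictly above $\bar\mu$ is supported in $Y_+$. Likewise, one strictly below is supported in $Y_-$.

Put $\ell=\mathbf 1_{Y_+}-\mathbf 1_{Y_-}$. For each $i$ we have $\rho_i\succ\bar\mu$ or $\nu_i\prec\bar\mu$, so $\rho_i(\ell)=1$ or $\nu_i(\ell)=-1$. In particular $\rho_i(\ell)\ge\nu_i(\ell)$, and (6) forces equality. Each pair is therefore supported in $Y_+$ or in $Y_-$. ∎

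We next describe components by lotteries. Let $X$ be a finite set of *atoms*, each with a letter $c(x)\in C_0$. A *system* $L$ assigns a nonempty set $L(x)\subseteq\Delta(X)$ to each atom.

A finite system is a controller-free game. At $x$, the adversary picks $\nu\in L(x)$, the letter $c(x)$ is emitted, and the next atom is drawn from $\nu$. Let $\mathrm{val}(L)$ be the least value of an atom. The adversary can generate exactly those processes in which the conditional law of the next atom, given the atoms so far, lies in the convex hull of the current $L(x)$.

A component $D$ gives a finite system $L_D$. Its atoms are the nonsilent outcomes $(c,s)$ of $D$. The set $L_D(c,s)$ consists of the laws of the first nonsilent outcome from $s$ under deterministic strategies. General strategies give the convex hull of these laws, so (1) yields $\mathrm{val}(L_D)=\theta(D)$.

A *$k$-perturbation* of a lottery $\nu$ is a lottery $\tilde\nu$ with the same support and $|\tilde\nu-\nu|<\nu/k$ on that support. A $k$-perturbation of a system perturbs each of its lotteries in this way.

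**Lemma 5.** *Assume (a). For every component $D$, level $\theta\in[0,\theta(D)]$ and integer $k\ge1$, there are a block $B$ of level $\theta$ and a number $\tau\in(0,1]$ such that:*

*(i) every component with the support of $D$ and sufficiently close probabilities has a $0$-certificate for $B$ with values in $[0,1]$;*

*(ii) if a component $D'$ of size at most $k$ has a $\tau$-certificate for $B$, then some $k$-perturbation of $L_{D'}$ has value at least $\theta$.*

*Proof. Step 1: saturation.* Steps 1 and 2 adapt the saturation argument of [15], [16] to lotteries.

Let $X$ be the atom set of $L_D$. Call a system containing $L_D$ *safe* if all its finite subsystems containing $L_D$ have value at least $\theta$. By Zorn's lemma there is a maximal safe system $L^*$ on $X$.

Each $L^*(x)$ is closed under limits with fixed support. Indeed, let $\nu_j\in L^*(x)$ tend to $\nu$ with the same support. Adding $\nu_j$ at $x$ to any such finite subsystem leaves its value at least $\theta$. By upper semicontinuity, so does adding $\nu$. Maximality gives $\nu\in L^*(x)$.

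*Step 2: a total preorder.* Define $\rho\preceq\nu$ to mean that, for all $x$, $\mu$ and $\alpha\in(0,1]$,

$$\alpha\rho+(1-\alpha)\mu\in L^*(x)\ \Longrightarrow\ \alpha\nu+(1-\alpha)\mu\in L^*(x).$$

This is a preorder satisfying (O1), and Step 1 gives (O2). If $\rho$ and $\nu$ were incomparable, we would have

$$\begin{aligned}
\alpha\rho+(1-\alpha)\mu&\in L^*(x),&\qquad \nu':=\alpha\nu+(1-\alpha)\mu&\notin L^*(x),\\
\beta\nu+(1-\beta)\mu'&\in L^*(y),&\qquad \rho':=\beta\rho+(1-\beta)\mu'&\notin L^*(y).
\end{aligned}$$

By maximality there is a finite $L$, with $L_D\subseteq L\subseteq L^*$, whose value falls below $\theta$ when $\nu'$ is added at $x$, and also when $\rho'$ is added at $y$.

Extend the game $L$ by one controller state $e$ with two silent actions, whose laws are $\rho$ and $\nu$. Give the adversary two new actions:

- At $x$, emit $c(x)$, then move to $e$ with probability $\alpha$ and according to $\mu$ otherwise.
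- At $y$, emit $c(y)$, then move to $e$ with probability $\beta$ and according to $\mu'$ otherwise.

The controller can answer the first action with $\rho$ and the second with $\nu$. The resulting lotteries belong to $L^*$, so this strategy guarantees $\theta$ from every atom.

Some memoryless policy must then do the same. But always choosing $\nu$ makes $\nu'$ available at $x$, and always choosing $\rho$ makes $\rho'$ available at $y$. Neither policy guarantees $\theta$ from every atom. This contradiction shows that $\preceq$ is total.

*Step 3: a numerical scale.* Let $\Delta_k$ be the set of lotteries on $X$ whose nonzero entries are at least $k^{-k}$. Let $E$ consist of all differences $\rho-\nu$ such that, for some atom $x$,

- $\rho\in L_D(x)$, and
- $\nu\in\Delta_k$ has no $k$-perturbation in $L^*(x)$.

The set $E$ is compact, because having such a perturbation is an open condition on each support. Every such pair has $\rho\in L^*(x)$ and $\nu\notin L^*(x)$, so $\nu\prec\rho$.

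By Lemma 4, the compact convex hull of $E$ does not contain zero. Strict separation and rescaling give $b:X\to[1/2,1]$ and $\sigma\in(0,1/2]$ with

$$\rho(b)-\nu(b)>2\sigma\quad\text{whenever }\rho-\nu\in E.\tag{7}$$

*Step 4: the block.* With $\max\emptyset=-\infty$, define

$$d(x)=\min_{\rho\in L_D(x)}\rho(b)-\sigma,\qquad B(c,z)=\max\{b(x):c(x)=c,\ d(x)\le z\},$$

and put $\tau=\sigma/k$.

For (i), consider a component with the support of $D$. Let $h(s)\in[1/2,1]$ be the least expected value of $b$ at the first nonsilent outcome from $s$. It is computed by backward induction over silent transitions and is continuous in the probabilities. In $D$ itself, $h(s)=d(c,s)+\sigma$ for each atom $(c,s)$. For nearby probabilities we therefore have $B(c,h(s))\ge b(c,s)$. The recursion for $h$ then shows that $h$ is a $0$-certificate.

For (ii), let $h$ be a $\tau$-certificate on $D'$. For each atom $(c,s)$ of $L_{D'}$, the number $B(c,h(s))$ is finite. Let $\psi(c,s)\in X$ attain the maximum that defines it. The map $\psi$ preserves letters.

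Take $\lambda\in L_{D'}(c,s)$, let $\nu$ be its image under $\psi$, and put $x=\psi(c,s)$. A nonsilent outcome occurs within $k$ steps, so $\nu\in\Delta_k$. Applying the certificate inequality along those steps gives

$$\nu(b)\ge h(s)-k\tau\ge d(x)-\sigma=\min_{\rho\in L_D(x)}\rho(b)-2\sigma.$$

By (7), $\nu$ has a $k$-perturbation $\tilde\nu\in L^*(x)$. On the support of $\lambda$, define

$$\tilde\lambda(x')=\lambda(x')\,\frac{\tilde\nu(\psi(x'))}{\nu(\psi(x'))}.$$

This is a $k$-perturbation of $\lambda$ with image $\tilde\nu$. Replace every lottery of $L_{D'}$ in this way. The image under $\psi$ of any process of the new system is a process of a finite subsystem of $L^*$, with the same letters. Its expected payoff is therefore at least $\theta$. ∎

*Proof of Theorem 1.* Assume (a). Fix $k$ and $\theta\in\{0,1/k,\dots,1\}$. Components of size at most $k$ have finitely many supports, up to renaming. For each support, those with $\theta(D)\ge\theta$ form a compact set, by upper semicontinuity. Finitely many neighborhoods from Lemma 5(i) cover this set.

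Let $\mathcal B_k$ contain the resulting blocks, for all these $\theta$, and the trivial block. Let $\tau_k\le1$ be positive and no larger than any of their tolerances. Then (B1) holds. Lemma 5(ii) and upper semicontinuity at the fixed game $L_D$ give (B2). Lemma 3, with $V_k=V_{W_k}$ and greedy $\pi_k$, now gives (b).

Conversely, suppose $V_{W_k}\to\mathrm{val}$ in every game. If $\pi$ is greedy for $W_k$, then $G$ and $G_\pi$ have the same greatest fixed point. Indeed, the greatest fixed point of $G$ is fixed in $G_\pi$, whose operator is smaller. So if $\pi$ is greedy for infinitely many $k$, then $G$ and $G_\pi$ have the same values, and $\pi$ is optimal. Since there are finitely many memoryless policies, this proves the last sentence of the theorem.

Finally, assume all of (b). Each $\mathcal T^j\mathbf 1$ is upper semicontinuous in $P$, and so is their infimum $V_{W_k}$. For large $k$, all games near a given $P$ with the same support have size at most $k$. Thus

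$$\limsup_{P'\to P}\mathrm{val}_{P'}\le V_{W_k,P}+3/k.$$

The right side tends to $\mathrm{val}_P$, so $u$ is u.s.c. ∎

### D. Learning with the Rules

The operator $\mathcal T$ need not be a contraction, so we approach its greatest fixed point from above. Algorithm 1 is a synchronous version of delayed Q-learning [20] with a different target. It stores an action value and a running average for each of the $M$ state-action pairs.

> **Algorithm 1: Model-free synthesis with nonlinear discounting**
>
> For $k=1,2,\dots$:
>
> 1. Set $Q\equiv1$, $J=\lfloor2M/\xi_k\rfloor+1$ and $N=\lceil8\xi_k^{-2}\ln(2MJk^2)\rceil$.
> 2. Set $V(s)=\max_aQ(s,a)$ at controller states and $V(s)=\min_aQ(s,a)$ at adversary states.
> 3. For each $(s,a)$, let $\hat Q(s,a)$ be the average of $W_k(c,V(s'))$ over $N$ fresh outcomes.
> 4. Wherever $\hat Q(s,a)\le Q(s,a)-3\xi_k/4$, set $Q(s,a)=\hat Q(s,a)+\xi_k/4$.
> 5. If any entry changed, return to step 2. Otherwise output $V_k=V$ and a policy $\pi_k$ that maximizes $Q$.

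**Corollary 1.** *Let $u$ be memoryless and u.s.c., and use the rules (2). In every game in which independent outcomes of every state-action pair can be sampled, almost surely $V_k\to\mathrm{val}$ and $\pi_k$ is optimal for all large $k$.*

*Proof.* Each update lowers a nonnegative entry by at least $\xi_k/2$, so stage $k$ has at most $J$ rounds. By Hoeffding's inequality, all its averages are within $\xi_k/4$ of their conditional means, except with probability at most $k^{-2}$. By the Borel–Cantelli lemma, almost surely this holds in all late stages.

In such a stage, induction over the updates gives $Q(s,a)\ge\mathbb E_{s,a}W_k(c,V_{W_k}(s'))$. Hence $V_k\ge V_{W_k}$. The stopping condition gives (4), and Lemma 3(ii) applies. ∎

**Remark 1.** In an MDP, the components of $G_\pi$ are irreducible Markov chains. For a memoryless objective, blocks adequate for these chains therefore give both $V_{W_k}\to\mathrm{val}$ and the conclusion of Corollary 1 on all MDPs.

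## IV. Case Studies

An objective is *submixing* if

$$u(x_1y_1x_2y_2\cdots)\le\max\{u(x_1x_2\cdots),\,u(y_1y_2\cdots)\}$$

for all nonempty finite words $x_i,y_i$. Gimbert and Kelmendi [17] prove that, for a bounded Borel payoff that is prefix-independent and submixing, the maximizer has a deterministic memoryless optimal policy in every finite turn-based stochastic game.

This also covers silent transitions. Treat $\epsilon$ as an ignored letter, and give payoff zero to words with finitely many other letters. Both hypotheses are preserved. Hence Theorem 1 applies to every prefix-independent, submixing, u.s.c. objective.

For the following two families we give blocks for MDPs directly. In an irreducible chain of size at most $k$, the expected time to take any given transition is at most $H_k=k^{k+1}$. Put $\beta=1/(4H_k)$. Every $\mathcal B_k$ below includes the trivial block.

### A. LTL through Rabin Conditions

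A Rabin condition has pairs $(E_j,F_j)$ of subsets of $C$. It pays one if, for some $j$, letters of $E_j$ occur finitely often and letters of $F_j$ occur infinitely often. Every LTL task takes this form on the product with a deterministic Rabin automaton.

The objective is prefix-independent and submixing. Parity game values are continuous for a fixed support [21], so a product with a deterministic parity automaton shows that it is u.s.c. Theorem 1 and Corollary 1 therefore apply in games, for any number of pairs. The Rabin method of [5] is exact for one pair.

For MDPs, use $\tau_k=\beta/k$ and one block of level one per pair:

$$B_j(c,z)=\begin{cases}-\infty&\text{if }c\in E_j\text{ or }z<\beta,\\ 1&\text{otherwise, if }c\in F_j,\\ \min\{1,z\}-\beta&\text{otherwise.}\end{cases}$$

Suppose a chain satisfies pair $j$. Let $n(s)$ be the expected number of letters before the first letter of $F_j$. Then $h=1-\beta n$ is a $0$-certificate, which proves (B1).

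Conversely, a certificate excludes letters of $E_j$. If letters of $F_j$ are also absent, stationary averaging gives $\beta\chi\le\tau_k$, where $\chi>0$ is the frequency of nonsilent steps. This fails for large $k$, which proves (B2).

Thus Algorithm 1 learns any LTL task directly on the deterministic Rabin product, without guessing actions or memory for the pairs. The impossibility result of [9] concerns scalar rewards and does not cover the update (2).

### B. Utilities of Long-Run Frequencies

Let $g:\Delta(C)\to[0,1]$ be upper semicontinuous. Define $u_g$ as the maximum of $g$ over the limit points of a word's empirical letter frequencies. Examples include closed frequency thresholds and nondecreasing right-continuous utilities of the upper mean payoff.

Ordinary discounting reaches few of these objectives. Consider a one-state chain that emits letter $1$ with probability $f$ and letter $0$ otherwise. An affine rule with slopes below one has value

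$$V(f)=\frac{fV(1)+\lambda(1-f)V(0)}{f+\lambda(1-f)},\qquad \lambda=\frac{1-\Gamma(0)}{1-\Gamma(1)}.$$

For the scheme of [1] at a fixed ratio $\lambda$, this is $f/(f+\lambda(1-f))$. Pass to a subsequence on which $V(0)$, $V(1)$ and $\lambda\in[0,\infty]$ converge. This shows that every pointwise limit of such values is continuous on $(0,1)$. Even the threshold $f\ge1/2$ is therefore excluded.

**Corollary 2.** *For upper semicontinuous $g$, rules with $V_{W_k}\to\mathrm{val}$ for $u_g$ on all MDPs exist if and only if $g$ is quasiconvex. In that case the conclusion of Corollary 1 holds on all MDPs.*

*Proof.* Convergence implies memoryless optimality in MDPs, as in Theorem 1. Consider one state with two actions whose letter distributions are $f$ and $f'$. Randomizing achieves every mixture of $f$ and $f'$, so $g$ must be quasiconvex.

Conversely, let $g$ be quasiconvex. Each limit frequency of an interleaving is a mixture of limit frequencies of the two words. Thus $u_g$ is submixing and hence memoryless.

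For $\theta\in\{0,1/k,\dots,1\}$, let $Z=\{g\ge\theta\}$, skipping empty sets. Let $U$ be the set of frequencies at distance at least $1/k$ from $Z$. The convex hull of $U$ is compact and, by quasiconvexity, disjoint from $Z$.

Separation and compactness give finitely many $r\in[-1,1]^C$ such that each $r$ has negative mean throughout $U$, and each $f\in Z$ has $f(r)>0$ for one of them. Let $\zeta_k\in(0,1]$ be a common margin, so that $f(r)\le-\zeta_k$ on the corresponding sets $U$. Use $\tau_k=\beta\zeta_k/k$ and the blocks of level $\theta$

$$B_r(c,z)=\begin{cases}\min\{1,\ z+\beta r(c)\}&z\ge\beta,\\-\infty&z<\beta.\end{cases}$$

Consider a chain of size at most $k$ with letter frequency $f$ and $f(r)>0$. Fix a state $s_0$. Let $y(s)$ be the expected sum of $r$ until $s_0$ is reached, with $y(s_0)=0$ and $r(\epsilon)=0$. Then $|y|\le H_k$, and a return cycle from $s_0$ has positive expected sum. Hence $h=1/2+\beta y$ is a $0$-certificate, which proves (B1).

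For (B2), averaging a $\tau_k$-certificate gives $\chi f(r)\ge-\zeta_k/k$. For large $k$ this forces $f\notin U$. So $g\ge\theta$ at some point within $1/k$ of $f$, and upper semicontinuity gives $\theta\le g(f)+o(1)$. Remark 1 completes the proof. ∎

## V. Conclusion

Among upper semicontinuous objectives, those that are limits of scalar monotone Bellman equations in finite stochastic games are exactly those with memoryless optimal policies. One model-free algorithm learns all of them, with only its target and tolerances depending on the objective. The two-discount scheme of [1] is an affine instance of such a limit.

The general construction is not effective, and the concrete rules use very fine numerical scales. It remains open whether memoryless optimality in MDPs alone suffices for general objectives, and how far upper semicontinuity can be weakened if only pointwise convergence is required.
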